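# One Unshared Arm Can Cancel Collaboration in Multi-agent Multi-armed Bandit

Claude

*Autonomous unpublished manuscript*

## Abstract

In the limited shared information multi-agent multi-armed bandit (LSI-MAMAB) of Shao, Wang and Fang, $M$ agents play the same $N$ arms for $T$ steps, and each broadcasts rewards only from arms that she does not consider sensitive. If every arm has a willing sharer, the coefficient of $\log T$ in the overall regret does not depend on $M$. We prove that this guarantee cannot survive a single arm that nobody shares, provided the broadcasts keep that arm private. The loss falls on the other arms, even if everybody is willing to share them.

Under $(\varepsilon,\delta)$-privacy there is an exact dichotomy. If $\min\{1/\varepsilon,\log(1/\delta)/\log T\}\to0$, the group can pay the Lai–Robbins cost of each shared arm once. Otherwise, on some instances it pays essentially $M$ times. With one unshared arm, all other arms shared by everybody, and constant privacy parameters, the minimax regret is $\Theta(M\sqrt T+\min\{M\sqrt{NT},N^{1/3}(MT)^{2/3}\})$. Under perfect privacy and at long horizons, collaboration does not even improve the leading constant.

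## 1 Introduction

The multi-armed bandit is the basic model of learning by trial and error. A lone agent must pay regret of order $\sum_i\log T/\Delta_i$, where $\Delta_i$ is the gap between arm $i$ and the best arm [11]. When $M$ agents face the same arms and pool their observations, the group pays this price only once.

Shao, Wang and Fang [14] asked whether the saving remains when agents withhold part of their data. On a shopping platform, for example, a buyer may review office supplies but not medical products. In their LSI-MAMAB model, each agent has a set of arms whose rewards she is willing to broadcast. If every arm has at least one willing sharer, their Balanced-ETC algorithm has overall regret $O(\sum_i\log T/\Delta_i+MN^2/\Delta_{\min})$. It also protects sensitive rewards completely, because no broadcast depends on them. They remark [14, Section 4.2] that the assumption can be dropped if every agent explores the unshared arms by herself.

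This suggests that the damage done by an unshared arm stays with that arm. We show that it does not. Suppose that two shared products are almost equally good, and that a third, which nobody reviews, might be much better. If it is not, somebody has to test the shared products at length. If it is, those tests are costly and should stop. But when the reviews stop, an observer sees that the buyers have moved to the product they did not want to mention. Continuing regardless is expensive: Balanced-ETC, run on two shared arms of equal mean, explores until the horizon with high probability, and so has linear regret if an unshared arm is better.

There are two challenges in turning this observation into a lower bound. First, a protocol need not publish its tests. Agents can test in secret, convey the outcome through timing or silence, and randomize to hide whether they tested at all. We show that such protocols do work when the privacy requirement is weak. Second, privacy constrains only the public record. An agent acts on that record together with her own rewards, and the two are dependent.

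Our contributions are as follows.

- We determine exactly which privacy levels are compatible with pooling the exploration of the shared arms. The best approximation ratio to the pooled regret is either $1$ or $M$ (Theorem 4.1). It is $M$ for every constant $\varepsilon$, however large, when $\delta$ is zero or polynomially small.
- We determine the minimax regret up to constants when every arm is shared by everybody or by nobody (Theorem 5.1). For $T\ge M^2N$ the answer is $\Theta(M\sqrt{NT})$, the rate without collaboration, and this holds for every sharing structure with an unshared arm.
- Under perfect privacy, we show that one agent can simulate the whole group at almost no cost. The minimax regret is therefore asymptotically $M$ times that of a single agent, with constant exactly one (Theorem 5.3).

## 2 Related Works

**Multi-agent multi-armed bandit.** The closest work is [14]. In [5, 17], agents can pull only subsets of the arms, but may communicate everything they see. Wang et al. [15] attain the centralized asymptotic regret with finite expected communication, by letting a leader explore and speak only when her recommendation changes. Our Alarm algorithm borrows this use of silence. These works do not bound the cost of hiding an unshared arm.

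**Private bandits.** Lower bounds for protecting a single reward appear in [3, 18]. Féraud et al. [7] limit what one player's messages reveal in best-arm identification. The closest lower bounds that we know are those of Huang et al. [9], for federated linear contextual bandits with user-level privacy. There all data are protected, and the full factor $M$ is shown to be lost only when $\varepsilon$ is polynomially small in $M$. Here one arm is protected, and the full factor is lost on the unprotected arms for every constant $\varepsilon$.

**Leakage through withholding.** Doudalis et al. [6] observe that omitting a record can reveal that it is sensitive, and call this an exclusion attack. Our privacy notion is a distributional one in the style of Pufferfish [10]. The rate $N^{1/3}T^{2/3}$ is familiar from bandits with paid observations [13]. There the price is part of the model, whereas here privacy creates it. Our proofs use the change of measure of [11], the planted-arm argument of [2], and the product structure of transcripts from communication complexity [4].

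## 3 Problem Formulation

There are $M$ agents and $N\ge2$ arms. In an instance $\mu\in[0,1]^N$, each pull of arm $i$ returns an independent Bernoulli reward with mean $\mu_i$. These are among the bounded rewards of [14], so our lower bounds apply there too. Write $\mu^*=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i$.

Agent $m$ is willing to share the arms in a set $A_m$. The arms in $V=\bigcup_mA_m$ are *shared*. The others form the set $U$ of *unshared* arms, and $K=|U|$. When $K\ge1$, we number the arms so that $1\in U$.

In each of the $T$ time steps the agents move in order. On her turn, an agent pulls an arm, sees its reward, and posts a public message. Her choices may be random, and may depend on $T$, on her own pulls and rewards, and on earlier messages. The *transcript* $\tau$ is the sequence of all $MT$ messages. There is no other communication.

In LSI-MAMAB a message is either blank or the current arm-reward pair, and the latter is allowed only for arms in $A_m$. Our algorithms obey this rule. Our lower bounds hold even for arbitrary messages from a countable set.

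### 3.1 The Overall Regret

Let $N_{i,m}$ be the number of pulls of arm $i$ by agent $m$, and let $N_i=\sum_mN_{i,m}$. The individual and overall regrets are
$$R_m(T;\mu)=\sum_i\Delta_i\,\mathbb E_\mu N_{i,m},\qquad R(T;\mu)=\sum_mR_m(T;\mu).$$

Call $\mu$ *regular* if $\mu\in(0,1)^N$ and its best arm is unique. Let $\mathrm{kl}$ be the Bernoulli relative entropy. Put $c_i=\Delta_i/\mathrm{kl}(\mu_i,\mu^*)$ for suboptimal arms, and $c_i=0$ for the best arm. We use two benchmarks:
$$C_{\rm solo}(\mu)=M\sum_ic_i,\qquad C_{\rm pool}(\mu)=\sum_{i\in V}c_i+M\sum_{i\in U}c_i .$$
Agents who run KL-UCB [8] in isolation have overall regret $(C_{\rm solo}+o(1))\log T$. The second benchmark is what the remark in [14] leads one to hope for: each shared arm is paid for once, and each unshared arm $M$ times.

### 3.2 The Privacy of Unshared Arms

Privacy is not defined formally in [14]. We use the following notion.

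**Definition 3.1.** A protocol is *$(\varepsilon,\delta)$-private* if, for all instances $\mu,\nu$ that agree on $V$ and all sets $E$ of transcripts,
$$\mathbb P_\mu(\tau\in E)\le e^\varepsilon\,\mathbb P_\nu(\tau\in E)+\delta .$$
It is *perfectly private* if it is $(0,0)$-private.

A protocol whose broadcasts never depend on sensitive rewards, such as Balanced-ETC, is perfectly private. If each agent's messages are locally $\varepsilon_0$-differentially private with respect to her whole sensitive record, the protocol is $(M\varepsilon_0,0)$-private. Protecting only a single reward is a weaker requirement, which we do not study.

The definition is close to hiding one bit: whether some unshared arm beats all shared arms. For agents with small regret, this bit determines whether they spend most of their time on sensitive arms. Fix shared means below $1$. Any two instances with the same bit can both be compared with a third instance with the opposite bit. Hence hiding just this bit with parameters $(\varepsilon,\delta)$ gives the inequality above with parameters $(2\varepsilon,(1+e^\varepsilon)\delta)$.

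## 4 Overall Regret on a Fixed Instance

In this section $M$, $N$ and the sets $A_m$ are fixed, and $T\to\infty$.

### 4.1 Quota and Alarm Algorithms

Give each arm $i\in V$ an *owner*, who is any agent willing to share it. The *index* of an arm with $s\ge1$ samples of mean $x$ is
$$\max\{y\in[x,1]: s\,\mathrm{kl}(x,y)\le\log T\},$$
and it is $1$ when $s=0$. KL-UCB pulls an arm of largest index.

In the first algorithm, each owner estimates how many samples of her arm the group needs. She disguises this number by randomized response [16].

> **Algorithm 1: Quota** (integer parameter $J\ge1$)
>
> 1. Each agent silently pulls every arm $\lceil\sqrt{\log T}\rceil$ times. Her *favorite* is her empirically best arm.
> 2. Using her own estimates, the owner of $i$ sets $k_i=\min\{J^2,\lceil J/\mathrm{kl}(\hat\mu_i,\max_j\hat\mu_j)\rceil\}$, where $J/0=\infty$. Independently for each $i$, with probability $J^{-2}$, she replaces $k_i$ by a uniform draw from $\{0,\dots,J^2\}$.
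> 3. Each $i\in V$ gets its own window of $\lceil J\log T\rceil$ time steps. In the first $s_i=\lceil k_i\log T/J\rceil$ of them, the owner pulls $i$ and broadcasts. On all other turns, agents silently pull their favorites.
> 4. Each agent silently runs KL-UCB, using the broadcast rewards and her own rewards from this step.

In the second algorithm, the owners publish rough upper bounds and then check them in secret.

> **Algorithm 2: Alarm** (parameter $\delta\in(0,1)$)
>
> Let $n=\lceil\sqrt{\log(1/\delta)\log T}\rceil$ and $r(s)=\sqrt{\log(8Ns^2/\delta)/(2s)}$.
>
> 1. For each $i\in V$ in turn, the owner pulls $i$ and broadcasts $n$ times, while the others silently pull arm $1$. Let $u_i$ be the mean of these broadcasts plus $r(n)$.
> 2. Each agent runs KL-UCB on her own rewards from this step. For each shared arm $i$ that she does not own, she caps the index at $u_i$.
> 3. During step 2, if the owner of $i$ has just made her $s$-th pull of $i$ and her empirical mean exceeds $u_i+r(s)$, she broadcasts that pull. This is the *alarm*. All caps are then removed, and nobody broadcasts again.

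### 4.2 Regret Analysis

For privacy levels $(\varepsilon_T,\delta_T)$, define
$$\lambda_T=\min\left\{\frac1{\varepsilon_T},\ \frac{\log(1/\delta_T)}{\log T}\right\}\in[0,\infty].$$

**Theorem 4.1.** *Suppose that $U$ and $V$ are both nonempty.*

*(a) Suppose that $\lambda_T\not\to0$. Take any $(\varepsilon_T,\delta_T)$-private protocols with $R(T;\mu)=O(\log T)$ on each regular instance. For every $\eta>0$ there is a regular $\mu$ such that*
$$\limsup_{T\to\infty}\frac{R(T;\mu)}{\log T}\ge(1-\eta)\,C_{\rm solo}(\mu)\qquad\text{and}\qquad C_{\rm solo}(\mu)\ge(1-\eta)\,M\,C_{\rm pool}(\mu).$$

*(b) Suppose that $\lambda_T\to0$. Then there are $(\varepsilon_T,\delta_T)$-private protocols such that, for every regular $\mu$,*
$$\limsup_{T\to\infty}\frac{R(T;\mu)}{\log T}\le C_{\rm pool}(\mu).$$

Since $C_{\rm solo}\le MC_{\rm pool}$, the best ratio to $C_{\rm pool}$ that can be guaranteed in case (a) is exactly $M$, and complete silence attains it. In case (b) the ratio is $1$. This cannot be improved: the Lai–Robbins bound [11] is $C_{\rm solo}/M$, which is arbitrarily close to $C_{\rm pool}$ on the instances in (a).

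*Proof of Theorem 4.1.* We use three lemmas, proved in the appendices. For $0<\Delta\le1/8$, let $\mu^\Delta$ give mean $1/2+\Delta$ to arm $1$, mean $1/2$ to every shared arm, and mean $1/4$ to the other unshared arms. Let $h$ be the same instance with $h_1=3/4$. Note that $h$ does not depend on $\Delta$.

**Lemma 4.2.** *Consider protocols with regret $O(\log T)$ on each regular instance. Suppose that along an infinite set of horizons they are $(\varepsilon,T^{-\gamma})$-private and satisfy $R(T;h)\le C\log T$. Then along this set, for every agent $m$, every $i\in V$ and every $0<a<\min\{\gamma,1/4\}$,*
$$\liminf_{T\to\infty}\frac{\mathbb E_{\mu^\Delta}N_{i,m}}{\log T}\ge\frac{(1-4a)\,(1-12Ce^\varepsilon\Delta^2/a)}{\mathrm{kl}(1/2,1/2+\Delta)} .$$

The idea is that under $h$ the group can afford only $4C\log T$ pulls of arm $i$. By privacy, the transcript under $\mu^\Delta$ cannot be much more informative than those pulls. But under $\mu^\Delta$ each agent needs the evidence of about $\log T/(2\Delta^2)$ pulls.

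In case (a), there is $\gamma>0$ with $\lambda_T\ge\gamma$ infinitely often. Apply the lemma with $\varepsilon=1/\gamma$ and $a=\Delta<\gamma$. With $c=\Delta/\mathrm{kl}(1/2,1/2+\Delta)$, summing over agents and shared arms gives
$$\limsup_{T\to\infty}\frac{R(T;\mu^\Delta)}{\log T}\ge(1-4\Delta)(1-12Ce^\varepsilon\Delta)\,M|V|c .$$
As $\Delta\to0$ we have $c\to\infty$, while $c_i\le2$ for $i\in U$ by Pinsker's inequality. Both claims in (a) therefore hold for small $\Delta$.

**Lemma 4.3.** *Quota is $(N\log(2J^4),0)$-private. If $J\to\infty$ and $J\le\log T$, its regret on each regular $\mu$ is at most $(C_{\rm pool}(\mu)+o(1))\log T$.*

**Lemma 4.4.** *Alarm is $(0,\delta)$-private. If $\delta\to0$ and $\log(1/\delta)=o(\log T)$, its regret on each regular $\mu$ is at most $(C_{\rm pool}(\mu)+o(1))\log T$. This also holds when $U$ is empty.*

In case (b), split the horizons according to which term attains the minimum in $\lambda_T$. Where it is the first, use Quota with the largest integer $J\le\log T$ such that $N\log(2J^4)\le\varepsilon_T$. Where it is the second, use Alarm with $\delta=\min\{\delta_T,1/\log T\}$. For the finitely many horizons at which these choices are undefined, stay silent. ∎

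### 4.3 What Follows for Shared Pairs and Incentives?

Theorem 4.7 of [14] states that sharing $o(\log T)$ arm-reward pairs forces overall regret $\Omega(MN\log T)$. As stated for all algorithms, this is false. When $U$ is empty, Alarm with $\delta=1/\log T$ broadcasts at most $Nn+1=o(\log T)$ pairs. Yet its regret is at most $(\sum_ic_i+o(1))\log T$, whose leading term does not depend on $M$. The proof in [14] counts observed rewards and leaves out the information carried by silence. Our lower bounds account for that information.

Theorem 4.1 also limits incentive mechanisms. If every agent must do as well in expectation as with KL-UCB alone, the controller's expected profit is at most $(C_{\rm solo}+o(1))\log T-R(T;\mu)$. On the instances of part (a), this is at most $(\eta C_{\rm solo}+o(1))\log T$ for infinitely many $T$. Thus collaboration leaves almost no surplus to charge for.

## 5 Overall Regret in the Worst Case

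We now let all parameters vary. For a given protocol, write $R^*=\sup_\mu R(T;\mu)$.

### 5.1 The Minimax Rate

Define
$$\Phi=M\sqrt{KT}+\min\left\{M\sqrt{NT},\ N^{1/3}(MT)^{2/3}\right\}.$$

**Theorem 5.1.** *Let $K\ge1$, $T\ge N$, $\delta<1$ and $\beta=(1-\delta)e^{-\varepsilon}$. For any sets $A_m$, every $(\varepsilon,\delta)$-private protocol has*
$$R^*\ge\frac{\beta^5}{4000}\,\Phi .$$
*Conversely, if $T\ge M^2N$, or if $A_m=V$ for every $m$, some perfectly private protocol has $R^*=O(\Phi)$, with a universal constant.*

The loss is caused by privacy. Suppose that everybody shares $V$ and that privacy is not required. Each agent can then play UCB with pooled rewards on $V$ and her own rewards on $U$. The usual analysis gives regret $O((\sqrt{MNT}+M\sqrt{KT})\sqrt{\log(MT)})$. So for $T\ge M^2N$, hiding one arm costs a factor $\sqrt{\min\{M,N\}}$, up to the logarithm.

The main step of the lower bound passes from the transcript to one agent's *view*, which consists of the transcript and her own pulls and rewards. Let $\mathrm{ov}(P,Q)=\sum_x\min\{P(x),Q(x)\}$ be the *overlap* of two laws. Fix an agent $m$. In the *hybrid* $(\mu|\nu)$, she draws her rewards from $\mu$ and all other agents draw theirs from $\nu$. We assume no regret or privacy guarantee for hybrids.

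**Lemma 5.2.** *If the transcript laws under $\mu$ and $\nu$ have overlap at least $b$, then the laws of agent $m$'s view under $\mu$ and under $(\mu|\nu)$ have overlap at least $b^2/2$.*

*Proof Sketch of Theorem 5.1.* Take an instance $h$ in which arm $1$ is far better than the rest. Under $h$, a typical shared arm is pulled only $O(R^*/N)$ times. The transcript therefore cannot reliably detect a change much smaller than $\sqrt{N/R^*}$ in its mean. By privacy, this stays true when arm $1$ is ordinary. By Lemma 5.2, each agent must then find the changed arm by herself, which she cannot do if the change is also much smaller than $\sqrt{N/T}$. This gives $R^*\gtrsim MT\min\{\sqrt{N/R^*},\sqrt{N/T}\}$. The full proof is in Appendix F.

### 5.2 Does Even a Constant Factor Survive?

Let $\rho(N,T)$ be the minimax regret of a single agent on $N$ Bernoulli arms. Silent agents achieve $R^*\le M\rho(N,T)$.

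**Theorem 5.3.** *There is a universal constant $C$ with the following property. For $K\ge1$, $T\ge N$ and any sets $A_m$, every perfectly private protocol has*
$$R^*\ge\left(1-C\left(\frac{M^2N\log^2T}{T}\right)^{1/6}\right)M\rho(N,T).$$

The proof, in Appendix G, turns the protocol into a single-agent algorithm. A lone agent invents $M-1$ collaborators and tells them that the unshared arm always pays $1$. Because their regret is small, they rarely ask for a real pull. Because the protocol is private, their messages help her exactly as much as those of real collaborators would.

## 6 Conclusion

The assumption in [14] that every arm has a sharer cannot be removed while keeping both privacy and the gain from collaboration. With one unshared arm, the logarithmic regret can be pooled exactly when $\lambda_T\to0$. For constant privacy parameters, the gain in the minimax rate ends at horizon $M^2N$.

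Two questions remain open. We have not determined the best exponent of $\beta$ in Theorem 5.1. For $T<M^2N$, we have matched the lower bound only when everybody shares all of $V$.

## References

[1] J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT, 2009.

[2] P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.

[3] A. Azize and D. Basu. When privacy meets partial information: a refined analysis of differentially private bandits. NeurIPS, 2022.

[4] Z. Bar-Yossef, T. S. Jayram, R. Kumar and D. Sivakumar. An information statistics approach to data stream and communication complexity. J. Comput. Syst. Sci., 2004.

[5] M. Blanchard and V. Goyal. Collaborative min-max regret in grouped multi-armed bandits. arXiv:2506.10313.

[6] S. Doudalis, I. Kotsogiannis, S. Haney, A. Machanavajjhala and S. Mehrotra. One-sided differential privacy. arXiv:1712.05888.

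[7] R. Féraud, R. Alami and R. Laroche. Decentralized exploration in multi-armed bandits. ICML, 2019.

[8] A. Garivier and O. Cappé. The KL-UCB algorithm for bounded stochastic bandits and beyond. COLT, 2011.

[9] R. Huang et al. Federated linear contextual bandits with user-level differential privacy. ICML, 2023. arXiv:2306.05275.

[10] D. Kifer and A. Machanavajjhala. Pufferfish: a framework for mathematical privacy definitions. ACM Trans. Database Syst., 2014.

[11] T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. Adv. Appl. Math., 1985.

[12] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[13] Y. Seldin, P. Bartlett, K. Crammer and Y. Abbasi-Yadkori. Prediction with limited advice and multiarmed bandits with paid observations. ICML, 2014.

[14] J. Shao, S. Wang and Z. Fang. Learning with limited shared information in multi-agent multi-armed bandit. AAMAS, 2025. arXiv:2502.15338.

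[15] P.-A. Wang, A. Proutiere, K. Ariu, Y. Jedra and A. Russo. Optimal algorithms for multiplayer multi-armed bandits. AISTATS, 2020.

[16] S. L. Warner. Randomized response: a survey technique for eliminating evasive answer bias. J. Amer. Statist. Assoc., 1965.

[17] L. Yang et al. Distributed bandits with heterogeneous agents. INFOCOM, 2022. arXiv:2201.09353.

[18] The price of joint differential privacy in bandits. arXiv:2612.44592.

# Appendices

## A Preliminaries

**Information inequalities.** We use the following standard facts [12, Chapters 14–15]. Suppose that two runs differ only in that some agents' rewards on arm $i$ have mean $x$ in the first run and $y$ in the second. The relative entropy between the complete histories is then $\mathrm{kl}(x,y)$ times those agents' expected number of pulls of $i$ in the first run. Passing to a transcript or a view cannot increase it.

For laws $P,Q$ and an event $E$,
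$$1-\mathrm{ov}(P,Q)=\mathrm{TV}(P,Q)\le\sqrt{\mathrm{KL}(P,Q)/2},\qquad P(E^c)+Q(E)\ge\mathrm{ov}(P,Q),$$
$$P(E)\log\frac1{Q(E)}\le\mathrm{KL}(P,Q)+\log2 .\tag{1}$$
Also $\mathrm{kl}(1/2,1/2+x)=-\frac12\log(1-4x^2)\le3x^2$ for $0\le x\le1/4$.

**Product structure.** Let $v$ be a view of agent $m$ with transcript $\tau$. For each of her turns, multiply three conditional probabilities: that she chooses the recorded arm, that it returns the recorded reward under $\mu$, and that she posts the recorded message. Let $w_m^\mu(v)$ be the product over all her turns. Define
$$p_m^\mu(\tau)=\sum_{v\text{ with transcript }\tau}w_m^\mu(v),\qquad q_m^\mu(\tau)=\prod_{m'\ne m}p_{m'}^\mu(\tau).$$
The probability of a complete history is the product of the agents' weights. Summing over the other agents' pulls and rewards gives
$$\mathbb P_{\mu|\nu}(v)=w_m^\mu(v)\,q_m^\nu(\tau),\qquad \mathbb P_{\mu|\nu}(\tau)=p_m^\mu(\tau)\,q_m^\nu(\tau).\tag{2}$$
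In particular, $\sum_\tau p_m^\mu(\tau)q_m^\nu(\tau)=1$ for all $\mu,\nu$. Ordinary runs are the case $\nu=\mu$.

**Indices.** The next lemma is the standard KL-UCB estimate [8, 12].

**Lemma A.1.** *Let $I_s$ be the index after $s$ samples of an i.i.d. Bernoulli sequence with mean $\theta\in(0,1)$, and let $\eta>0$.*

*(i) $\mathbb P(\exists s:\ I_s<\theta-\eta)\le1/(2\eta^2T)$.*

*(ii) For $\theta+\eta<z<1$ and $s_0\ge0$,*
$$\mathbb E\,\#\{s\ge s_0:I_s\ge z\}\le\left(\frac{\log T}{\mathrm{kl}(\theta+\eta,z)}-s_0\right)_++1+\frac1{2\eta^2}.$$

*Proof.* Let $\hat\theta_s$ be the sample mean. If $I_s<\theta-\eta$, then $\hat\theta_s<\theta-\eta$ and
$$\mathrm{kl}(\hat\theta_s,\theta)\ge\mathrm{kl}(\hat\theta_s,\theta-\eta)+\mathrm{kl}(\theta-\eta,\theta)>\frac{\log T}{s}+2\eta^2 .$$
By Chernoff's bound this has probability at most $e^{-2s\eta^2}/T$. Summing over $s\ge1$ proves (i).

For (ii), let $s>\log T/\mathrm{kl}(\theta+\eta,z)$. Then $I_s\ge z$ requires $\hat\theta_s>\theta+\eta$, which has probability at most $e^{-2s\eta^2}$. Sum over these $s$, and count each smaller $s\ge s_0$ once. ∎

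## B Proof of Lemma 4.2

Write $\mu=\mu^\Delta$. Fix $y\in(1/2+\Delta,3/4)$ and put $d=\mathrm{kl}(1/2,y)$. Obtain $\mu'$ from $\mu$, and $h'$ from $h$, by raising the mean of arm $i$ to $y$. Then $\mu$ and $h$ agree on $V$, and so do $\mu'$ and $h'$.

Let $n=(1-4a)\log T/d$. Define three events of agent $m$'s view:
$$E_1=\{\mathbb P_\mu(\tau)>T^a\,\mathbb P_{\mu'}(\tau)\},\qquad E_2=\{p_m^{\mu'}(\tau)>T^ap_m^\mu(\tau)\},$$
$$E_3=\{N_{i,m}\le n\ \text{ and }\ w_m^\mu(v)>T^{1-3a}w_m^{\mu'}(v)\}.$$

**The transcript carries little evidence.** By definition, $\mathbb P_{\mu'}(E_1)\le T^{-a}$. Privacy and $a<\gamma$ give $\mathbb P_{h'}(E_1)\le(e^\varepsilon+1)T^{-a}$.

Arm $i$ has gap $1/4$ under $h$, so $\mathbb E_hN_i\le4C\log T$ and $\mathrm{KL}(\mathbb P_h,\mathbb P_{h'})\le4Cd\log T$. By (1), $\mathbb P_h(E_1)\le4Cd/a+o(1)$. A second use of privacy gives
$$\mathbb P_\mu(E_1)\le4Ce^\varepsilon d/a+o(1).$$

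**The other two events are negligible.** By (2),
$$\mathbb P_\mu(E_2)\le T^{-a}\sum_\tau p_m^{\mu'}(\tau)q_m^\mu(\tau)=T^{-a}.$$

Next, $\log(w_m^\mu(v)/w_m^{\mu'}(v))$ is the sum of the log-likelihood ratios of agent $m$'s own rewards from arm $i$. Under $\mu$ these are the first $N_{i,m}$ terms of a bounded i.i.d. sequence with mean $d$. On $E_3$, a partial sum of at most $n$ terms exceeds its mean by more than $a\log T$. Kolmogorov's maximal inequality gives $\mathbb P_\mu(E_3)=O(1/\log T)$.

**Change of measure.** Let $F=\{N_{i,m}\le n\}\setminus(E_1\cup E_2\cup E_3)$. For a view in $F$ of positive probability under $\mu$,
$$q_m^\mu(\tau)=\frac{\mathbb P_\mu(\tau)}{p_m^\mu(\tau)}\le T^a\,\frac{p_m^{\mu'}(\tau)\,q_m^{\mu'}(\tau)}{p_m^\mu(\tau)}\le T^{2a}q_m^{\mu'}(\tau).$$
Together with (2) and the exclusion of $E_3$, this gives $\mathbb P_\mu(F)\le T^{1-a}\mathbb P_{\mu'}(F)$.

The instance $\mu'$ is regular, with best arm $i$ and gaps at least $y-1/2-\Delta$. Therefore
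$$\mathbb P_{\mu'}(F)\le\frac{R(T;\mu')}{(y-1/2-\Delta)(T-n)}=O\!\left(\frac{\log T}T\right),$$
and $\mathbb P_\mu(F)=o(1)$.

Combining the four estimates gives $\mathbb P_\mu(N_{i,m}>n)\ge1-4Ce^\varepsilon d/a-o(1)$. Hence
$$\liminf_{T\to\infty}\frac{\mathbb E_\mu N_{i,m}}{\log T}\ge\frac{(1-4a)(1-4Ce^\varepsilon d/a)}{d}.$$
Let $y$ decrease to $1/2+\Delta$, and use $\mathrm{kl}(1/2,1/2+\Delta)\le3\Delta^2$. ∎

## C Proof of Lemma 4.3

**Privacy.** Whatever happens in step 1, each possible vector $(k_i)_{i\in V}$ has probability at least $(J^2(J^2+1))^{-|V|}\ge(2J^4)^{-N}$, and at most $1$. Given this vector, the law of the transcript depends only on the shared means. This proves the privacy claim.

**Steps 1–3.** Step 1 costs $O(\sqrt{\log T})$. For each fixed $\xi>0$, Hoeffding's inequality shows that all its estimates are within $\xi$ of the truth, except with probability $o(\log^{-2}T)$. Step 3 lasts $O(\log^2T)$ time steps, so wrong favorites cost $o(1)$.

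For a suboptimal $i\in V$, we claim that
$$\frac{s_i}{\log T}\to\frac1{\mathrm{kl}(\mu_i,\mu^*)}\quad\text{in }L^1.\tag{3}$$
Convergence in probability follows from the continuity of $\mathrm{kl}$ and from $J\to\infty$. For small fixed $\xi$, the ratio is bounded by a constant unless an estimate is inaccurate or $k_i$ is replaced. That exception has probability at most $J^{-2}+o(\log^{-2}T)$, and the ratio never exceeds $J+1$ for $T\ge3$. This proves (3). So the broadcasts cost $(\sum_{i\in V}c_i+o(1))\log T$.

**Step 4.** Put $s_i=0$ for $i\in U$, and fix $\eta>0$ below one third of the smallest positive gap. For each agent and arm $i$, list the $s_i$ broadcast rewards followed by her own rewards in step 4. Conditionally on the numbers $s_i$, each list is i.i.d.

By Lemma A.1(i), her index of the best arm stays at least $\mu^*-\eta$, except with probability $O(1/T)$. The exception costs $O(1)$. Otherwise she pulls a suboptimal arm $i$ only when its index is at least $\mu^*-\eta$. By Lemma A.1(ii), the expected number of such pulls is at most
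$$\mathbb E\left(\frac{\log T}{\mathrm{kl}(\mu_i+\eta,\mu^*-\eta)}-s_i\right)_++O(1).$$
Divide by $\log T$, let $T\to\infty$, and then let $\eta\to0$. The limit is $0$ for $i\in V$, by (3), and $1/\mathrm{kl}(\mu_i,\mu^*)$ for $i\in U$. Multiplying by $\Delta_i$ and summing over agents and arms completes the proof. ∎

## D Proof of Lemma 4.4

Draw in advance an independent reward sequence for each agent, each arm, and each of steps 1 and 2. Let $\mathcal G$ be the event that, for every $i\in V$, both of the following hold:

- the broadcast mean of arm $i$ is within $r(n)$ of $\mu_i$;
- for every $s\ge1$, the mean of the owner's first $s$ rewards from $i$ in step 2 is within $r(s)$ of $\mu_i$.

Hoeffding's inequality gives $\mathbb P(\mathcal G^c)\le\frac\delta4(1+\pi^2/6)\le\delta$. The event $\mathcal G$ depends only on the owners' sequences for the arms that they own. On $\mathcal G$ we have $\mu_i\le u_i\le\mu_i+2r(n)$, and no alarm occurs.

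**Privacy.** Couple two instances that agree on $V$ by giving the owners the same sequences for their arms. On $\mathcal G$ the transcripts coincide. Hence Alarm is $(0,\delta)$-private.

**Regret.** The assumptions give $n=o(\log T)$ and $r(n)\to0$. In particular, step 1 costs $o(\log T)$. Fix $\eta$ as in Appendix C, and let $i^*$ be the best arm.

Let $\mathcal W$ be the event that every agent's uncapped index of $i^*$ is at least $\mu^*-\eta$ at every sample size. By Lemma A.1(i), its complement costs $O(1)$. For suboptimal $i$, let $Z_{i,m}$ be the number of sample sizes at which agent $m$'s uncapped index of $i$ is at least $\mu^*-\eta$. By Lemma A.1(ii),
$$\mathbb EZ_{i,m}\le\frac{\log T}{\mathrm{kl}(\mu_i+\eta,\mu^*-\eta)}+O(1).\tag{4}$$

Call a time step of step 2 *blocked* if $i^*\in V$, $u_{i^*}<\mu^*-\eta$, and no alarm occurred in an earlier time step. Blocked steps can occur only on an event of step 1 that has probability at most $\delta$.

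To bound their number, let $o$ be the owner of $i^*$. Let $s^*$ be the first $s$ at which her step 2 mean of $i^*$ is at least $\mu^*-\eta+r(s)$. We have $r(s)\le\eta/2$ for all $s$ beyond $O(\log(1/\delta))$, so Hoeffding's inequality gives $\mathbb Es^*=O(\log(1/\delta))$.

The owner's index of $i^*$ is never capped. On $\mathcal W$ she therefore makes at most $\sum_{i\ne i^*}Z_{i,o}$ pulls of other arms. If $u_{i^*}<\mu^*-\eta$, an alarm occurs by her $s^*$-th pull of $i^*$. So there are at most $s^*+\sum_{i\ne i^*}Z_{i,o}$ blocked steps. This bound is independent of step 1. Hence blocked steps cost at most $\delta\cdot O(\log T)=o(\log T)$.

On $\mathcal W$ and outside blocked steps, agent $m$ pulls a suboptimal arm $i$ at most $Z_{i,m}$ times in step 2. We use (4) if $i\in U$ or if $m$ owns $i$.

In the remaining case, $i$ is shared and $m$ does not own it. On $\mathcal G\cap\mathcal W$, for large $T$, she never pulls it in step 2, because $u_i\le\mu_i+2r(n)<\mu^*-\eta$. Moreover, $Z_{i,m}$ is independent of $\mathcal G$. These pulls therefore cost at most $\delta\,\mathbb EZ_{i,m}=o(\log T)$.

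Summing the costs and letting $\eta\to0$ proves the lemma. ∎

## E Proof of Lemma 5.2

Drop the subscript $m$. By (2), the overlap of the two view laws is
$$\omega=\sum_\tau p^\mu\min\{q^\mu,q^\nu\}.$$
Using $\min\{x,y\}\le\sqrt{xy}$ and then Cauchy–Schwarz,
$$b\le\sum_\tau\sqrt{p^\mu q^\mu p^\nu q^\nu}=\sum_\tau\sqrt{p^\mu\min\{q^\mu,q^\nu\}}\,\sqrt{p^\nu\max\{q^\mu,q^\nu\}}\le\sqrt{\omega\sum_\tau p^\nu(q^\mu+q^\nu)}=\sqrt{2\omega}.$$
Hence $\omega\ge b^2/2$. ∎

## F Proof of Theorem 5.1

Let $P,Q$ be the transcript laws of two instances that agree on $V$, and let $E=\{P>Q\}$. Privacy gives
$$\mathrm{ov}(P,Q)=P(E^c)+Q(E)\ge P(E^c)+e^{-\varepsilon}(P(E)-\delta)\ge\beta.\tag{5}$$

**Step 1: two instances.** Let $\Delta=\beta^2/(10\sqrt T)$. Give arm $1$ mean $1/2$ in $\mu^-$ and mean $1/2+2\Delta$ in $\mu^+$. Give all other arms mean $1/2+\Delta$ in both.

By (5) and Lemma 5.2, agent $m$'s views under $\mu^+$ and $(\mu^+|\mu^-)$ have overlap at least $\beta^2/2$. The runs $\mu^-$ and $(\mu^+|\mu^-)$ differ only in her own rewards from arm $1$. Their total variation distance is at most $\sqrt{6T}\Delta\le\beta^2/4$. So her views under $\mu^+$ and $\mu^-$ have overlap at least $\beta^2/4$.

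Considering the event $\{N_{1,m}>T/2\}$ gives $R_m(T;\mu^+)+R_m(T;\mu^-)\ge\beta^2\Delta T/8$. Summing over agents,
$$R^*\ge\beta^4M\sqrt T/160.\tag{6}$$

**Step 2: a planted arm.** In the rest of the lower bound, $\mu^0$ has all means $1/2$. Obtain $\mu^i$ from it by raising arm $i$ to $1/2+\Delta$, and obtain $h$ from it by raising arm $1$ to $1$.

Suppose that a set $B$ of $k$ arms and a number $\Delta$ satisfy the following:

- $k\ge32/\beta^2$ and $0<\Delta\le(\beta^2/40)\sqrt{k/T}$;
- for every $i\in B$, the transcript laws under $\mu^i$ and $h$ have overlap at least $\beta/2$.

We claim that
$$R^*\ge\beta^2M\Delta T/32.\tag{7}$$

Fix an agent $m$, and let $H_i$ be the law of her view under $(\mu^i|h)$. The events $F_i=\{N_{i,m}>T/2\}$ are disjoint, and $\sum_iN_{i,m}=T$. Pinsker's and Jensen's inequalities give
$$\frac1k\sum_{i\in B}H_i(F_i)\le\frac1k\sum_{i\in B}\left(H_0(F_i)+\Delta\sqrt{\tfrac32\,\mathbb E_{H_0}N_{i,m}}\right)\le\frac1k+\Delta\sqrt{\frac{3T}{2k}}\le\frac{\beta^2}{16}.$$
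By Lemma 5.2, $\mathbb P_{\mu^i}(F_i^c)\ge\beta^2/8-H_i(F_i)$. On $F_i^c$ she loses at least $\Delta T/2$ under $\mu^i$. So the average of $R_m(T;\mu^i)$ over $i\in B$ is at least $\beta^2\Delta T/32$. Summing over agents proves (7).

**Step 3: the first term of $\Phi$.** If $K\ge32/\beta^2$, take $B=U$ and $\Delta=(\beta^2/40)\sqrt{K/T}$. The overlap condition holds by (5), so (7) applies. If $K<32/\beta^2$, use (6). In both cases,
$$R^*\ge\beta^5M\sqrt{KT}/1280 .$$

**Step 4: the second term of $\Phi$.** If $N<64/\beta^2$, then (6) gives $R^*\ge\beta^5M\sqrt{NT}/1280$. Assume now that $N\ge64/\beta^2$.

Every shared arm has gap $1/2$ under $h$, so $\sum_{i\in V}\mathbb E_hN_i\le2R^*$. Hence the set
$$B=U\cup\{i\in V:\mathbb E_hN_i\le4R^*/N\}$$
has at least $N/2$ elements. Take
$$\Delta=\min\left\{\frac{\beta^2}{60}\sqrt{\frac NT},\ \frac\beta5\sqrt{\frac N{R^*}}\right\}.$$

The first condition of Step 2 holds. For $i\in U$, the overlap condition follows from (5). For $i\in B\cap V$, obtain $h^i$ from $h$ by raising arm $i$ to $1/2+\Delta$. Then
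$$\mathrm{TV}(\mathbb P_h,\mathbb P_{h^i})\le\Delta\sqrt{6R^*/N}\le\beta/2 .$$
By (5), the transcript laws under $\mu^i$ and $h^i$ have overlap at least $\beta$. So those under $\mu^i$ and $h$ have overlap at least $\beta/2$.

Now (7) applies. According to which term defines $\Delta$, it gives
$$R^*\ge\frac{\beta^4M\sqrt{NT}}{1920}\qquad\text{or}\qquad(R^*)^{3/2}\ge\frac{\beta^3MT\sqrt N}{160}.$$
The second inequality implies $R^*\ge\beta^2N^{1/3}(MT)^{2/3}/30$.

Thus each of the two terms of $\Phi$ is at most $2000R^*/\beta^5$, which proves the lower bound.

**Step 5: the upper bound.** On $k$ arms with rewards in $[0,1]$ and horizon $n$, the MOSS algorithm has regret at most $49\sqrt{kn}$ [1]. If $T\ge M^2N$, the minimum in $\Phi$ equals $M\sqrt{NT}$, and it suffices for every agent to run MOSS silently.

Otherwise, assume that $A_m=V$ for every $m$. If $V$ is empty, silence again suffices. If not, let $n=\lceil N^{1/3}(MT)^{2/3}\rceil$, which is at most $MT$.

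During the first $n$ turns, the agents jointly run one copy of MOSS on $V$ and broadcast every reward. Each agent then picks one of these $n$ pulls uniformly at random, and calls its arm $j$. The MOSS bound gives
$$\mathbb E\left[\max_{i\in V}\mu_i-\mu_j\right]\le49\sqrt{N/n}.$$
For her remaining turns she silently runs MOSS on $U\cup\{j\}$.

The transcript does not depend on the unshared arms. The overall regret is at most
$$n+49MT\sqrt{N/n}+49M\sqrt{(K+1)T}=O(\Phi).\qquad∎$$

## G Proof of Theorem 5.3

**Hybrids under perfect privacy.** Let $\mu$ and $h$ agree on $V$. We claim that in the hybrid $(\mu|h)$, agent $m$'s view has its law under $\mu$, and every other agent's view has its law under $h$.

The product formula (2) also holds for prefixes of transcripts. Appending a message changes only the factor of the agent who posts it. So, if $\mathbb P_\mu(\tau)>0$, then $p_{m'}^\mu(\tau)$ is the product of the conditional probabilities of the messages of $m'$, each given the preceding transcript. This product is determined by the transcript law, which is the same under $\mu$ and $h$.

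Hence $p_{m'}^\mu=p_{m'}^h$ on the common support, for every agent $m'$. The hybrid therefore gives this support probability one, and the claim follows from the product formula.

**A single-agent algorithm.** Let $\eta=(M^2N\log^2T/T)^{1/6}$. By taking $C\ge8$, we may assume that $\eta\le1/8$. Put
$$n_0=\lceil32M^2\log T/\eta^4\rceil,\qquad r_s=\sqrt{2\log T/s}.$$
Then $n_0\le1+32\eta^2T/(N\log T)\le T$.

A lone learner faces an unknown Bernoulli instance $\theta$. She follows the two stages below, which make at least $T$ real pulls, and stops after the $T$-th. Stopping can only reduce her regret.

*Stage 1.* In rounds $s=1,\dots,n_0$, she pulls every remaining arm once. After round $s$, she removes each arm whose empirical mean is more than $2r_s$ below the largest remaining one.

Except with probability $2Nn_0T^{-4}\le2T^{-2}$, every empirical mean after round $s$ is within $r_s$ of the truth, for all $s$. The exception contributes at most $1$ to her regret. Outside it, a best arm survives, and every arm that survives round $s$ has gap at most $4r_s$. So the final survivors have gap at most $4r_{n_0}\le\eta^2/M$. The stage costs at most
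$$N+4N\sum_{s<n_0}r_s=O(NM\log T/\eta^2)=O(\eta\sqrt{NT}).$$

*Stage 2.* Define $\mu_i=(1-\eta)\theta_i$ for survivors and $\mu_i=0$ for removed arms. Let $h$ equal $\mu$ on $V$ and $1$ on $U$. The learner chooses $m$ uniformly at random and simulates the protocol in the hybrid $(\mu|h)$. She can turn a real reward from a survivor into a Bernoulli sample with mean $\mu_i$, by replacing it with $0$ with probability $\eta$.

- When agent $m$ pulls an arm, the learner really pulls it. She passes on the converted reward if the arm survived, and $0$ otherwise.
- When another agent pulls a surviving shared arm, the learner really pulls it and passes on the converted reward.
- When another agent pulls an unshared arm, she passes on $1$. For a removed shared arm she passes on $0$. Neither case needs a real pull.

**Its regret.** Condition on an outcome of Stage 1 outside the exception. The gap of each arm under $\mu$ is at least $1-\eta$ times its gap under $\theta$. By the claim about hybrids, the pulls of agent $m$ cost at most $R_m(T;\mu)/(1-\eta)$ in expectation. Averaged over $m$, this is at most $R^*/(M(1-\eta))$.

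Under $h$ every shared arm has gap at least $\eta$. By the claim again, the other agents make at most $R(T;h)/\eta\le R^*/\eta$ pulls of shared arms in expectation. Each real pull among them costs at most $\eta^2/M$, so together they cost at most $\eta R^*/M$.

These bounds hold for every $\theta$. Therefore
$$\rho(N,T)\le\frac{R^*}M\left(\frac1{1-\eta}+\eta\right)+O(\eta\sqrt{NT})\le(1+3\eta)\frac{R^*}M+O(\eta\sqrt{NT}).$$
For $T\ge N\ge2$ we have $\rho(N,T)=\Omega(\sqrt{NT})$ [2]. Rearranging gives $R^*\ge(1-C\eta)M\rho(N,T)$ for a universal constant $C$. ∎
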